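\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\usepackage{tcolorbox}
\tcbuselibrary{breakable,skins}
\usepackage{xspace}

\newtcolorbox{pbox}{breakable,enhanced,colback=white,colframe=black,
  arc=0mm,boxrule=0.2mm,left=0mm,right=0mm,top=0mm,bottom=0mm}
\newtcolorbox{examplebox}{breakable,enhanced,colback=red!10,colframe=red!10,
  arc=1mm,boxrule=0mm,left=0mm,right=0mm,top=0mm,bottom=0mm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\onli}{\textsc{OnliLedger}\xspace}
\newcommand{\Rec}{\textnormal{\textsc{rec}}}
\newcommand{\Cost}{\mathtt{cost}}
\newcommand{\spend}{\mathtt{spend}}
\newcommand{\cpr}{c_{\mathrm{probe}}}
\newcommand{\cex}{c_{\mathrm{ex}}}
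\newcommand{\cmax}{\bar c_{\mathrm{aud}}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{D}}
\newcommand{\Brem}{B^{\mathrm{rem}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\resgap}{\Delta_{\mathrm{res}}}
\newcommand{\Vq}{V_{\mathrm{query}}}
\newcommand{\Vb}{V_{\mathrm{ball}}}
\newcommand{\ncut}{n_{\mathrm{cut}}}

\begin{document}
\title{\textsc{Overflow}: A Short Regret Proof For Budgeted Nearest Neighbor Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \onli algorithm of Mittal, Li, Koudas and Das divides a hard budget of search effort among a stream of nearest neighbor queries. It charges a tariff for effort, and it learns what effort buys through audits that draw on the same budget. Their main theorem bounds its regret against the best allocation in hindsight. The standard route to such a bound stops the run when the budget gets low, applies optional stopping, and invokes the regret of gradient descent at a comparator chosen by cases.

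This paper proves the full theorem, for the same algorithm and with an explicit $O(\sqrt T)$ term, without any of these steps. We credit each query with the search it was meant to receive, so that one expectation bound holds in every round. We then count the searches that the budget cuts short by following the \emph{overflow}, the amount that the tariff update discards at its cap. The count comes from a single identity, summed once as it stands and once squared.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A graph index answers an approximate nearest neighbor query by a walk whose length is controlled by a parameter, the \underline{\textbf{price}}. A longer walk finds more true neighbors and costs more. \onli~\cite{ledger} sets the prices of $T$ queries that arrive in turn and share a budget. It keeps a \underline{\textbf{tariff}}, a charge per unit of cost that rises after overspending, up to a cap. Each query gets the price with the best estimated recall net of this charge. The estimates come from \underline{\textbf{audits}}, which are occasional searches at the top price. A walk is \underline{\textbf{cut}} if continuing would endanger the budget reserved for later queries. The main theorem of~\cite{ledger} (Theorem~2 there) bounds the regret by four terms: one for grouping similar queries, one for the audits, one for estimation error, and $O(\sqrt T)$.

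\underline{\textbf{Overview Of Existing Proofs}}: the arXiv text of~\cite{ledger} prints no proof of this theorem and refers to Balseiro, Lu and Mirrokni~\cite{blm} for the method. Their proof~\cite[Theorem~1]{blm} is therefore our point of comparison. It (i) stops the run near depletion, (ii) applies optional stopping to the reward and penalty sums, (iii) averages the multipliers inside a convex dual function, and (iv) applies the regret bound of mirror descent at a comparator that depends on whether the run stopped early. To reach \onli, one must further allow random costs and inexact decisions, supply a zero-cost action, and pay for the audits.

\underline{\textbf{The Case For Tracking Overflow}}: a second known route~\cite{lsy,jlz} shows that an uncapped multiplier stays bounded by itself, so that the total overspend is $O(\sqrt T)$. This conclusion is false for \onli, even when its estimates are exact.

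\begin{examplebox}
\begin{example}[A Tariff Held At Its Cap]\label{ex:cap}
All queries are alike. Three prices cost $1$, $9$ and $101$ unit steps and have recall $0$, $1$ and $1$. Per query, the budget is $12$ and the reserve is $2$. The cap is $0.1$ and the audit rate is $0.05$, as the theorem permits. Every allowed tariff selects the middle price, so the mean spend with audits is $13.6$. The tariff climbs to its cap, but the overspending goes on. For large $T$, about $25T/29$ queries overspend by about $40T/29$ in total, and the remaining $4T/29$ or so are cut.
\end{example}
\end{examplebox}

\underline{\textbf{Our Approach}}: since cuts need not be rare, we show that they are paid for. Many cuts require much overflow, and overflow occurs only where overspend is charged at about the highest tariff. These charges cover the recall that the cuts lose. \underline{The paper has three parts}:

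\textbf{\underline{First}}, we bound the number of cuts by the tariff charges on every stream, with no use of probability (Section~\ref{subsec:cuts}).
\newline\indent\textbf{\underline{Second}}, we bound the expected value of a single round, audits included, however much budget remains (Section~\ref{subsec:surplus}). Adding the two bounds proves the theorem (Section~\ref{subsec:guarantees}). No outside result is used.
\newline\indent\textbf{\underline{Third}}, the theorem is stated in terms of confidence bounds on the estimates. For completeness, we also derive the rates that~\cite{ledger} quotes for them (Section~\ref{sec:tables}).

\section{Data Model And Problem Statement}\label{sec:model}

The model and the algorithm in this section are those of~\cite{ledger}.

\textbf{\underline{Inputs}}: queries $q_1,\dots,q_T$ are i.i.d.\ with law $\PP$ and share the budget $B=bT$. The prices are $p_1<\dots<p_G$. At price $p$, query $q$ has recall $\Rec(q,p)\in[0,1]$, the fraction of its $k$ nearest neighbors that it finds, and it spends
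\[
\spend(q,p)=\cpr(q)+\Cost(q,p)\le\cmax .
\]
Both summands are nonnegative. Recall and cost are nondecreasing in $p$. A walk advances by expansions that cost at most $\cex$ each.

\begin{pbox}
\begin{assumption}[Feasible Budget]\label{asm}
There is a reserve rate $\bar f<b$ with $\spend(q,p_1)\le\bar f-\cex$ for all $q$.
\end{assumption}
\end{pbox}
\noindent In particular, the residual rate $\rho=b-\E[\spend(q,p_1)]$ is positive.

\textbf{\underline{Balls And Tables}}: a tree, which we hold fixed, assigns each query a ball $c(q)$ from a finite set $\mathcal B$. Ball $c$ has probability $\psi_c$, and we ignore balls with $\psi_c=0$. Its true rows $R^\star_c(p)$ and $C^\star_c(p)$ are the means of $\Rec(q,p)$ and $\Cost(q,p)$ given $c(q)=c$. The algorithm holds tables of estimates $\widetilde R_c(p)\in[0,1]$ and $\widehat C_c(p)\in[0,\cmax]$. They are computed from earlier rounds and from a training set $Q_{\mathrm a}$ that is independent of the stream. How they are computed matters only in Section~\ref{sec:tables}.

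\textbf{\underline{The Algorithm}}: fix a step $\eta>0$, an audit rate $\theta\in[0,1]$, a cap $\lmax\ge1/(b-\bar f)$ and a first tariff $\lambda_1\in[0,\lmax]$. Write $\spend_t$ for what round $t$ actually spends, $z_t=\spend_t-b$ for its overspend, and $\Brem_t=B-\sum_{s<t}\spend_s$. Round $t$ has three steps.

(a) \underline{Target}. The round has \emph{slack} if $\Brem_t-(T-t)\bar f\ge\cmax+\cex$. If so, an independent coin makes it an audit with probability $\theta$. The target $p^\dagger_t$ is $p_G$ in an audit. Otherwise it is the \emph{tariffed price}, the lowest maximizer of $\widetilde R_{c(q_t)}(p)-\lambda_t\widehat C_{c(q_t)}(p)$.

(b) \underline{Search}. The walk completes the base price and continues toward its target. It is \emph{cut} if, before one of these further expansions, the unspent budget is below $(T-t)\bar f+\cex$. The round earns $\Rec(q_t,p_t)$, where, as in~\cite{ledger}, $p_t$ denotes the highest price completed in round $t$. (A further safeguard in~\cite{ledger} halts a base search that spends more than $\bar f-\cex$. By Assumption~\ref{asm} it never acts.)

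(c) \underline{Update}. With $x^+=\max\{x,0\}$,
\begin{equation}\label{eq:update}
\lambda_{t+1}=\min\{\lmax,\ (\lambda_t+\eta z_t)^+\}.
\end{equation}

\begin{definition}[Resolution Gap]
A \emph{rule} gives a query $q\sim\PP$ a random price whose law depends on $q$. It is \emph{per-ball} if this law depends only on $c(q)$, and \emph{feasible} if its mean spend is at most $b$. The fluid values $\Vq$ and $\Vb$ are the suprema of mean recall over feasible rules and over feasible per-ball rules. Their difference $\resgap=\Vq-\Vb\ge0$ is the \emph{resolution gap}, which~\cite{ledger} defines in words.
\end{definition}

\begin{definition}[Table Errors]\label{def:errors}
\emph{Table errors} at level $\delta$ are nonnegative random variables $\zeta^R_c(t),\zeta^C_c(t)$ with the following property. For each $t$, with probability at least $1-\delta$, the tables used in round $t$ satisfy $\|\widetilde R_c-R^\star_c\|\le\zeta^R_c(t)$ and $\|\widehat C_c-C^\star_c\|\le\zeta^C_c(t)$ for all $c$. Here $\|\cdot\|$ is the maximum norm over prices.
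\end{definition}

\begin{pbox}
\begin{problem}[Regret Of \onli]
Let $\OPT$ be the best total recall that a choice of prices for the realized stream attains with total spend at most $B$. Bound $\E[\OPT]-\E[\sum_t\Rec(q_t,p_t)]$.
\end{problem}
\end{pbox}

\section{The \textsc{Overflow} Argument}\label{sec:proof}

\textbf{\underline{Overview}}: define the \emph{surplus} of round $t$ from its target, whether or not the walk gets there:
\[
S_t=\Rec(q_t,p^\dagger_t)-\lambda_t\big(\spend(q_t,p^\dagger_t)-b\big).
\]
A round that is not cut earns exactly $S_t+\lambda_tz_t$. A cut loses at most one unit of recall and can only lower $z_t$. So, if $\ncut$ rounds are cut,
\begin{equation}\label{eq:split}
\sum_t\Rec(q_t,p_t)\ \ge\ \sum_tS_t+\Big(\sum_t\lambda_tz_t-\ncut\Big).
\end{equation}
All three sums run over the whole stream. We bound the two parts of the right side separately.

\subsection{The Tariff Pays For The Cuts}\label{subsec:cuts}

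\begin{pbox}
\begin{lemma}[Cuts]\label{lem:cuts}
On every stream, $\ncut\le\sum_t\lambda_tz_t+K$, where
\[
K=\frac{\lmax^2}{\eta}+\frac{\eta T}{2}\max\{b,\cmax\}^2+\lmax\cex+1 .
\]
\end{lemma}
\end{pbox}

\begin{proof}
Define the \emph{overflow} $u_t$ by the identity
\begin{equation}\label{eq:overflow}
\lambda_{t+1}+\eta u_t=(\lambda_t+\eta z_t)^+,
\end{equation}
and let $U=\sum_tu_t$. By~\eqref{eq:update}, $u_t\ge0$, and $u_t>0$ only if $\lambda_{t+1}=\lmax$.

\underline{Sum the identity}. It gives $z_t\le u_t+(\lambda_{t+1}-\lambda_t)/\eta$. The budget left after round $t$ is $(T-t)b-\sum_{s\le t}z_s$, so a cut in round $t$ implies
\[
(T-t)(b-\bar f)<\cex+\sum_{s\le t}z_s\le\cex+U+\frac{\lmax-\lambda_1}{\eta}.
\]
The right side does not depend on $t$, and $1/(b-\bar f)\le\lmax$. Counting the possible values of $T-t$,
\[
\ncut\le1+\lmax\cex+\lmax U+\lmax(\lmax-\lambda_1)/\eta .
\]

\underline{Sum its square}. It gives $\lambda_{t+1}^2+2\eta\lmax u_t\le(\lambda_t+\eta z_t)^2$, hence
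\[
\lmax U\le\sum_t\lambda_tz_t+\frac{\lambda_1^2}{2\eta}+\frac\eta2\sum_tz_t^2 .
\]
Substitute, and use $\lambda_1^2/2\le\lmax\lambda_1$ and $|z_t|\le\max\{b,\cmax\}$.
\end{proof}

In Example~\ref{ex:cap}, an overspend of about $40T/29$ is charged at a tariff of about $0.1$, which matches the $4T/29$ cuts.

\subsection{The Surplus Of One Round}\label{subsec:surplus}

Let $\alpha=\theta\,\E[\Cost(q,p_G)]/\rho$. For the tables used in round $t$, let
\[
e_t(c)=\|\widetilde R_c-R^\star_c\|+\lambda_t\|\widehat C_c-C^\star_c\| .
\]

\begin{pbox}
\begin{lemma}[Surplus]\label{lem:surplus}
If $\alpha\le1$, then in every round $t$,
\[
\E[S_t]\ge\Vb-\alpha-2\,\E[e_t(c(q_t))].
\]
\end{lemma}
\end{pbox}

\begin{proof}
Condition on everything before round $t$. This fixes $\lambda=\lambda_t$, the tables, and the audit probability, which is $0$ or $\theta$. The query $q_t$ still has law $\PP$ and is independent of the coin. The mean surplus of price $p$ in ball $c$ is $R^\star_c(p)-\lambda C^\star_c(p)$ plus a term that does not involve $p$. Let $H$ be the mean surplus when every ball takes its best price.

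In ball $c$, the tariffed price falls short of the best price by at most $2e_t(c)$, because it maximizes a function within $e_t(c)$ of $R^\star_c-\lambda C^\star_c$. An audit falls short by at most $\lambda C^\star_c(p_G)$, because $p_G$ has the highest recall and costs are nonnegative. Since $\theta\sum_c\psi_cC^\star_c(p_G)=\alpha\rho$, the conditional mean of $S_t$ is at least
\[
H-\alpha\lambda\rho-2\sum_c\psi_c\,e_t(c).
\]
No per-ball rule has mean surplus above $H$. The rule that always takes the base price shows $H\ge\lambda\rho$. A feasible rule has mean surplus at least its mean recall, so $H\ge\Vb$. As $\Vb\le1$,
\[
H-\alpha\lambda\rho\ \ge\ (1-\alpha)H\ \ge\ (1-\alpha)\Vb\ \ge\ \Vb-\alpha .
\]
Averaging over the past completes the proof.
\end{proof}

\subsection{Guarantees}\label{subsec:guarantees}

\begin{pbox}
\begin{theorem}[Regret]\label{thm:regret}
Suppose that the queries are i.i.d., Assumption~\ref{asm} holds and $\lmax\ge1/(b-\bar f)$. For any table errors at level $\delta$,
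\[
\begin{aligned}
&\E[\OPT]-\E\big[\textstyle\sum_t\Rec(q_t,p_t)\big]\\
&\quad\le T\resgap+\theta T\,\E[\Cost(q,p_G)]/\rho+K'\\
&\qquad+2\textstyle\sum_t\E\big[\zeta^R_{c(q_t)}(t)+\lambda_t\zeta^C_{c(q_t)}(t)\big],
\end{aligned}
\]
where $K'=K+2\delta T(1+\lmax\cmax)$. If $\eta=\Theta(1/\sqrt T)$ and $\delta=1/T$, then $K'=O(\sqrt T)$ for fixed $b,\cmax,\cex,\lmax$, and this is the regret theorem of~\cite{ledger}.
\end{theorem}
\end{pbox}

\begin{proof}
The regret is at most $T$ and the audit term is $\alpha T$, so we may assume $\alpha\le1$.

Take an optimal choice of prices in hindsight and a uniformly random position in the stream. The query at this position has law $\PP$. The conditional law of its price, given that query, is a feasible rule with mean recall $\E[\OPT]/T$. Hence $\E[\OPT]\le T\Vq$.

By~\eqref{eq:split} and the two lemmas,
\[
\E\Big[\sum_t\Rec(q_t,p_t)\Big]\ge T\Vb-\alpha T-K-2\sum_t\E[e_t(c(q_t))].
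\]
Finally, $e_t(c)\le\zeta^R_c(t)+\lambda_t\zeta^C_c(t)$ for all $c$ outside an event of probability at most $\delta$, and $e_t(c)\le1+\lmax\cmax$ always. Subtracting gives the claim.
\end{proof}

\section{Rates For The Table Errors}\label{sec:tables}

Theorem~\ref{thm:regret} holds for any way of learning the tables. This section checks, by a routine concentration argument, that the tables of~\cite{ledger} have errors of the size quoted there. It is the only place where the law of the training set matters.

\textbf{\underline{How The Tables Are Learned}}: a training query or an audit adds to its ball, at every price $p$, a cost record and a recall record. The recall record is the fraction of its answer at $p_G$ that it has found at $p$. Any other round with slack adds cost records at the prices up to its target. An entry with $m$ records of mean $\bar x$ is set to $(m\bar x+m_0y)/(m+m_0)$, and to $y$ if $m=0$. Here $y$ is inherited from the parent ball and lies in the range of the entry, and $0\le m_0\le m_{\max}$ for a constant $m_{\max}\ge1$. The cost row is then made nondecreasing by isotonic regression.

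Let $N=|Q_{\mathrm a}|+T$ and $\omega_c=1-R^\star_c(p_G)$. Before round $t$, let $m_c(t)$ count the recall records of $c$ per price, and let $m'_c(t)\ge m_c(t)$ be its smallest number of cost records at any price.

\begin{pbox}
\begin{proposition}[Table Errors]\label{prop:tables}
Let $Q_{\mathrm a}$ be i.i.d.\ from $\PP$ and independent of the tree. For $\delta\in(0,1]$, put $\ell=\ln(4|\mathcal B|GN/\delta)$ and $\xi(m)=(\sqrt\ell+\sqrt{m_{\max}})/\sqrt{m+1}$. Then
\[
\zeta^R_c(t)=\omega_c+\xi(m_c(t)),\qquad\zeta^C_c(t)=\cmax\,\xi(m'_c(t))
\]
satisfy Definition~\ref{def:errors}, with one event serving for all $t$.
\end{proposition}
\end{pbox}

\begin{proof}
Fix an entry of ball $c$, with range $[0,w]$. A round with slack spends at most $\cmax$ and so is never cut. Whether a query adds a record to this entry is thus decided by the past, its coin and its ball. Given these, a query of ball $c$ has law $\PP(\cdot\mid c)$. The successive records, padded to length $N$ with fresh draws, are therefore i.i.d.

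By Hoeffding's inequality~\cite{hoeffding}, the mean of $m$ i.i.d.\ variables in $[0,w]$ differs from its expectation by more than $w\sqrt{\ell/(2m)}$ with probability at most $2e^{-\ell}$. There are at most $2|\mathcal B|G$ entries and $N$ values of $m\ge1$, so with probability at least $1-\delta$ no such deviation occurs. The parent moves an entry by at most
\[
w\,m_{\max}/(m+m_{\max})\le w\sqrt{m_{\max}/(m+1)} .
\]
So each entry is within $w\,\xi(m)$ of the expectation of its records. This is also true for $m=0$, since $\xi(0)\ge1$.

The answer at $p_G$ and the exact answer each have at most $k(1-\Rec(q,p_G))$ vectors outside the other. A recall record therefore has bias at most $\omega_c$, which gives $\zeta^R_c$.

Isotonic regression replaces entry $g$ by $\max_{i\le g}\min_{j\ge g}A_{ij}$, where $A_{ij}$ is the (weighted) average of entries $i,\dots,j$~\cite{rwd}. This map preserves the pointwise order, commutes with adding a constant, and fixes the nondecreasing row $C^\star_c$. It therefore cannot increase the distance to $C^\star_c$ in the maximum norm, which gives $\zeta^C_c$.
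\end{proof}

\section{Related Work And Conclusion}\label{sec:related}

\underline{Dual Descent Under A Hard Budget:} the algorithm and the statement of the regret bound are due to Mittal, Li, Koudas and Das~\cite{ledger}. The closest proof is that of Balseiro, Lu and Mirrokni~\cite{blm}, and its pattern of a stopping time and two comparators remains in use~\cite{chiefari}. The idea that a large enough multiplier converts overspend into lost rounds is already present there, and in the work of Agrawal and Devanur~\cite{ad}, who also treat learned rewards and costs. Lemma~\ref{lem:cuts} is a form of this idea that covers the whole stream at once.
\newline\indent\underline{Analyses Over The Whole Stream:} Li, Sun and Ye~\cite{lsy} sum a one-round bound over all rounds and allow an $O(\sqrt T)$ violation of the budget. Jiang, Li and Zhang~\cite{jlz} handle a hard budget by first crediting each round with the decision it would make without one, and we borrow this device in~\eqref{eq:split}. Both rely on a multiplier that stays bounded without a cap. The overflow is what extends this style of proof to a cap that binds.
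\newline\indent\underline{Drift And Duality:} summing a squared update is the basic step of online gradient descent~\cite{zinkevich} and of drift-plus-penalty~\cite{neely}. The latter also compares each round with a fixed randomized rule. In queueing terms, the overflow is the upper regulator of a finite buffer~\cite{harrison}. In Lemma~\ref{lem:surplus}, $H\ge\Vb$ is weak duality, and $H\ge\lambda\rho$ is the familiar bound on a multiplier from a strictly feasible point~\cite{nedic}.

\textbf{\underline{Conclusion And Future Work:}} the regret theorem of \onli is the sum of a deterministic count of the cuts and a bound on the mean surplus of one round. The count does not look at the tables or the audits, and the surplus bound does not look at the cuts, so neither needs to know when the budget runs low. We have not revisited the choice of audit rate that~\cite{ledger} derives from the theorem. Since Lemma~\ref{lem:cuts} holds on arbitrary streams, it could be reused as it stands in an analysis of drifting workloads.

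\end{document}
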